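\documentclass[runningheads]{llncs}
\usepackage{amsfonts,amssymb,amsmath}
\DeclareMathOperator\conv{conv}
\DeclareMathOperator\tr{tr}
\DeclareMathOperator\diag{diag}

\begin{document}

\title{Cones without an optimal $C^3$ barrier and minimality of the convex relaxation of the barrier parameter problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Cones without an optimal $C^3$ barrier}
\institute{}
\maketitle

\begin{abstract}
To search for a logarithmically homogeneous self-concordant barrier with the least parameter $\nu$, Pirau and Hildebrand enlarge the feasible set twice. They admit barriers whose Hessian is only locally Lipschitz, and they replace a non-convex body $P_\nu\subset\mathbb R^3$ by its convex hull. We show that both enlargements are needed. For every integer $k\ge3$, each barrier of the Lipschitz class with parameter $k$ on an $n$-dimensional cone is the restriction of the optimal barrier of a cone of dimension $n+k-1$. This optimal barrier is unique up to an additive constant, even in the relaxed problem. As a consequence, in every dimension from 4 on there is a semialgebraic cone whose optimal parameter is attained by no $C^3$ barrier. For every real $\nu>2$ we also show that each proper closed convex subset of $\conv P_\nu$ makes the relaxation infeasible on some cone which has a barrier with parameter $\nu$.
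\end{abstract}

\section{Introduction}

Interior-point methods solve a conic program by means of a barrier on the underlying cone. All cones in this paper have dimension at least 2 and are regular, i.e., closed, convex, pointed and with non-empty interior. All barriers are logarithmically homogeneous and self-concordant \cite{NN}.

\begin{definition}\label{def:barrier}
A \emph{barrier with parameter $\nu$} on a cone $K$ is a $C^3$ function $F:K^o\to\mathbb R$ such that
\begin{itemize}
\item $F$ has \emph{degree} $\nu$, i.e., $F(\alpha x)=F(x)-\nu\log\alpha$ for $\alpha>0$,
\item $F''\succ0$ on $K^o$, and $F(x)\to+\infty$ as $x\to\partial K$,
\item $|F'''(x)[u,u,u]|\le2(F''(x)[u,u])^{3/2}$ for all $x\in K^o$ and all $u$.
\end{itemize}
We speak of a \emph{Lipschitz barrier} if $F$ is only $C^2$ with locally Lipschitz Hessian, and the last condition holds for almost all $x$. The \emph{optimal parameter} $\nu_{opt}(K)$ is the infimum of the parameters of the $C^3$ barriers on $K$.
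\end{definition}

The iteration bounds grow like $\sqrt\nu$, so one would like a barrier attaining $\nu_{opt}$. Such barriers are known on homogeneous cones \cite{GT}. If $\nu_{opt}$ equals the dimension, the canonical barrier \cite{Fox,H14} is one. Zhang, Fu and Dai recently found one on the 3-dimensional power cones \cite{ZFD}. General lower bounds on $\nu_{opt}$ are given in \cite[Section 2.3.4]{NN} and \cite{H13,PH26}. In all the solved cases just listed there is a real-analytic optimal barrier. We know of no earlier cone on which the infimum fails to be attained.

Building on \cite{H22}, Pirau and Hildebrand \cite{PH} treat the search for an optimal barrier as an optimization problem. They first pass to Lipschitz barriers, and describe this step as taking the closure of the set of barriers with a given parameter. They then express self-concordance by requiring a triple of derivatives to lie in a body $P_\nu\subset\mathbb R^3$, and relax $P_\nu$ to its convex hull. A solution of the relaxed problem yields a barrier with parameter
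\[
\tilde\nu(\nu)=\min\{\mu \mid \conv P_\nu\subset P_\mu\}.
\]
They compute $\tilde\nu$ numerically, prove $\tilde\nu(\nu)\ge(\nu+2)^2/8$, and leave the convexification of sufficient conditions open.

Their scheme preserves \emph{all} barriers, whereas one good barrier per cone would be enough. If optimal barriers had some special structure, one could use a smaller function class or a smaller convex body, and perhaps improve on $\tilde\nu$. We show that on linear sections they have no special structure.

\begin{itemize}
\item Every Lipschitz barrier with integer parameter $k\ge3$ is the restriction of the unique optimal barrier of a cone with $k-1$ more dimensions (Theorem~\ref{thm:universal}).
\item For all integers $3\le k<n$ there is an $n$-dimensional cone with $\nu_{opt}=k$ but no $C^3$ barrier with parameter $k$ (Theorem~\ref{thm:nonexistence}). An example with $k=3$, $n=4$ is
\begin{equation}\label{Kstar}
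\begin{aligned}
K_*=\{(s,y,w_1,w_2,w_3) \mid{}& 2|y|\le s,\ \ w_1+w_2+w_3=0,\\
& w_i^3\le s^3-3sy^2-2|y|^3,\ \ i=1,2,3\}.
\end{aligned}
\end{equation}
So the Lipschitz class of \cite{PH} is indispensable. It can also be larger than the closure of the set of $C^3$ barriers with the same parameter, which here is empty.
\item For every real $\nu>2$, no proper closed convex subset of $\conv P_\nu$ keeps the relaxation feasible on all cones having a barrier with parameter $\nu$ (Theorem~\ref{thm:minimal}). In particular, every sufficient condition given by a convex subset of $P_\nu$ misses some such cone.
\end{itemize}

The construction substitutes a concave function into the standard barrier of an orthant. In the compatibility calculus of \cite[Section 5.1]{NN} such a substitution increases the parameter, while here the parameter stays the same. Uniqueness comes from the case of equality in the orthant bound of \cite[Section 2.3.4]{NN}.

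Section~\ref{sec:chords} recalls the relaxation. Section~\ref{sec:lifting} lifts barriers to larger cones, and Section~\ref{sec:unique} proves that the lift is the only optimal barrier. Sections~\ref{sec:nonexistence} and~\ref{sec:minimal} contain the two applications.

\section{Reduction to chords}\label{sec:chords}

Let $\nu\ge2$ and $\gamma=\frac{\nu-2}{\sqrt{\nu-1}}$. Let $F$ have degree $\nu$, and let $f$ be the restriction of $F/\nu$ to an affine hyperplane not containing the origin. By \cite[Theorem 2]{H22}, positivity of $F''$ and the self-concordance inequality are together equivalent to $f''-f'\otimes f'\succ0$ and
\begin{equation}\label{proj}
\big|f'''[v,v,v]-6f''[v,v]f'[v]+4(f'[v])^3\big|\le2\gamma\big(f''[v,v]-(f'[v])^2\big)^{3/2}
\end{equation}
for all $v$. The proof in \cite{H22} is algebraic and takes place at a single point, so it applies wherever $F''$ is differentiable. Choose the hyperplane through $x$ parallel to $\ker F'(x)$. Then for $F''(x)\succ0$ self-concordance at $x$ is equivalent to
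\begin{equation}\label{kernel}
|F'''(x)[u,u,u]|\le\frac{2\gamma}{\sqrt\nu}\,(F''(x)[u,u])^{3/2}\qquad\text{for all }u\in\ker F'(x).
\end{equation}

For a Lipschitz barrier, the integrated form of \eqref{proj} holds on almost every line with direction $v$, and by continuity on every line. Hence Lipschitz barriers correspond to the admissible functions of \cite[Definition 2]{PH}. A standard patching argument, as in \cite{GW}, shows that they do not lower the infimum of the parameter.

\begin{lemma}\label{lem:smooth}
Let $F$ be a Lipschitz barrier with parameter $\nu$ on $K$, and let $\mu>\nu$. Then $K$ has a $C^\infty$ barrier $\bar F$ with parameter $\mu$. If $F$ is $C^\infty$ near a given point, we may require $\bar F/\mu=F/\nu$ near that point.
\end{lemma}

\begin{proof}
Consider $f=F/\nu$ on the interior of a compact affine section. Take a locally finite smooth partition of unity $\chi_j$ with compact supports. Let $f_j$ be a mollification of $f$ near the support of $\chi_j$, and put $\bar f=\sum_j\chi_jf_j$. Differentiating $\bar f-f=\sum_j\chi_j(f_j-f)$ gives $\bar f'''=\sum_j\chi_jf_j'''+R$, where $R$ involves only derivatives of $f_j-f$ of order at most 2.

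Inequality \eqref{proj} bounds $f'''(x)[v,v,v]$ from above by a continuous function $\zeta(x,v)$. Hence $f_j'''[v,v,v]\le\zeta+o(1)$ as the mollification radius tends to zero, uniformly for $x$ in the support of $\chi_j$ and $|v|=1$. Given any positive continuous tolerance, we can thus choose the radii such that $\bar f-f$, its first two derivatives, and the excess of $\bar f'''[v,v,v]$ over $\zeta$ all stay within it.

Passing from $\nu$ to $\mu$ increases $\zeta$ by a positive continuous function. For a small enough tolerance we therefore have $|\bar f-f|\le1$, $\bar f''-\bar f'\otimes\bar f'\succ0$, and \eqref{proj} for $\bar f$ and $\mu$. Extend $\mu\bar f$ with degree $\mu$. For the last claim, take one $\chi_j$ equal to 1 near the given point and supported where $f$ is smooth, and use $f_j=f$ for it. \qed
\end{proof}

A \emph{chord} of $K$ is a pair $a,b\in\partial K$ with $a+b\in K^o$. Let $F$ have degree $\nu$ and a locally Lipschitz Hessian. On a chord we put $f(t)=\nu^{-1}F((1+t)a+(1-t)b)$ for $|t|<1$. Following \cite[Lemma 6]{PH}, define $J_f(t)=(p,h,q)$ by
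\begin{align*}
p&=(1-t^2)f'-t,\qquad h=(1-t^2)^2f''-2t(1-t^2)f'+t^2,\\
q&=(1-t^2)^3f'''-6t(1-t^2)^2f''+6t^2(1-t^2)f'-2t^3.
\end{align*}
These are the first three derivatives at $0$ for the rescaled chord $(1+t)a$, $(1-t)b$. It is hence immaterial whether chords are taken in a fixed affine section.

For $Q\subset\mathbb R^3$ we call $F$ \emph{$Q$-feasible} if on every chord $J_f(t)\in Q$ for almost all $t$. With $\sigma=\sqrt{h-p^2}$, the body of \cite{PH} is
\[
P_\nu=\Big\{(p,h,q)\ \Big|\ \frac{\sigma}{\sqrt{\nu-1}}\le1\pm p\le\sqrt{\nu-1}\,\sigma,\ \ |q-6hp+4p^3|\le2\gamma\sigma^3\Big\}.
\]
Its last inequality is equivalent to \eqref{proj}, and every Lipschitz barrier with parameter $\nu$ is $P_\nu$-feasible \cite[Lemmas 2 and 6]{PH}. The value $\nu_{rel}(K)$ of the relaxation is the infimum of all $\nu$ for which $K$ carries a $(\conv P_\nu)$-feasible function.

Eliminating $\sigma$ shows that $P_\nu$, and hence its convex hull, lies in the slab
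\[
S_\nu=\{(p,h,q) \mid |p|\le1-2/\nu\}.
\]
Our lower bounds use only this first order constraint.

\begin{lemma}\label{lem:slab}
Let $H$ be $S_\nu$-feasible of degree $\nu$ on $K$. Then
\begin{equation}\label{slab}
-H'(a+b)[a]\ge1\qquad\text{for every chord }a,b.
\end{equation}
Moreover, $-H'(x)$ is nonnegative on $K$ for every $x\in K^o$.
\end{lemma}

\begin{proof}
By continuity the bound on $p$ holds at $t=0$. There we have $\nu p=H'(a+b)[a-b]$, while $H'(a+b)[a+b]=-\nu$. Hence $-H'(a+b)[a]=\frac\nu2(1-p)\ge1$.

For non-zero $a\in\partial K$ there is $\alpha>0$ with $x-\alpha a\in\partial K$, so $-H'(x)[a]>0$ by \eqref{slab}. Since $K$ is the convex hull of $\partial K$, the second claim follows. \qed
\end{proof}

\section{Lifting a barrier}\label{sec:lifting}

In this section we extend a barrier to a larger cone without changing its parameter. Let $F$ be a Lipschitz barrier with parameter $\nu>2$ on $K$. Put $g=e^{-F/\nu}$ on $K^o$ and $g=0$ on $\partial K$. This function is continuous and 1-homogeneous. It is concave, because $F''\succeq\nu^{-1}F'\otimes F'$.

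Given positive weights $\lambda_1,\dots,\lambda_k$ with sum $\nu$, let $W=\{w\in\mathbb R^k\mid\sum_i\lambda_iw_i=0\}$ and define
\begin{equation}\label{lift}
\begin{aligned}
\hat K&=\{(x,w)\in K\times W\mid w_i\le g(x),\ i=1,\dots,k\},\\
\hat F(x,w)&=-\sum_i\lambda_i\log(g(x)-w_i).
\end{aligned}
\end{equation}
The cone $\hat K$ is regular, and its section $w=0$ is $K$. The function $\hat F$ has degree $\nu$, is as smooth as $F$, and satisfies $\hat F(x,0)=F(x)$. The slacks $z_i=g(x)-w_i$ obey $\sum_i\lambda_iz_i=\nu g(x)$. Hence one of them vanishes at each boundary point of $\hat K$, and $\hat F$ tends to $+\infty$ there.

\subsection{Derivatives of the lift}

Fix an interior point $(x,w)$ and set
\[
\pi_i=\frac{\lambda_iz_i}{\sum_j\lambda_jz_j},\qquad
\pi_i'=\frac{\lambda_i/z_i}{\sum_j\lambda_j/z_j},\qquad
T=\frac1{\nu^2}\sum_j\lambda_jz_j\sum_j\frac{\lambda_j}{z_j}\ge1,
\]
and $c_i=\pi_i+\pi_i'$. Every direction has the form $d=(\beta x+u,\dot w)$ with $F'(x)[u]=0$ and $\dot w\in W$. We describe it by
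\[
y_i=\frac{\beta g(x)-\dot w_i}{z_i},\qquad \eta=\sqrt{T\,F''(x)[u,u]}.
\]

\begin{lemma}\label{lem:derivatives}
We have $\hat F'[d]=-\sum_i\lambda_iy_i$ and $\hat F''[d,d]=\sum_i\lambda_iy_i^2+\eta^2$, and $\hat F''\succ0$. For almost all $x$, and all $w$ and $d$,
\begin{equation}\label{third}
-\frac12\hat F'''[d,d,d]\le\sum_i\lambda_iy_i^3+\frac32\eta^2\sum_ic_iy_i+\frac{\gamma}{\sqrt{\nu T}}\,\eta^3 .
\end{equation}
\end{lemma}

\begin{proof}
From $\sum_i\lambda_iz_i=\nu g(x)$ we get $\beta=\sum_i\pi_iy_i$ and $\frac{\lambda_ig(x)}{\nu z_i}=T\pi_i'$. Let $x$ be a point where $F'''$ exists and \eqref{kernel} holds. Write $A=F''(x)[u,u]$ and $B=F'''(x)[u,u,u]$. By homogeneity,
\begin{align*}
g(x+t(\beta x+u))&=(1+\beta t)\,g\Big(x+\frac{t}{1+\beta t}u\Big)\\
&=g(x)\Big(1+\beta t-\frac{A}{2\nu}t^2-\frac{B-3A\beta}{6\nu}t^3\Big)+o(t^3).
\end{align*}
Along $d$ the slack $z_i$ is thus multiplied by
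\[
1+y_it-\frac{T\pi_i'}{\lambda_i}\Big(\frac A2t^2+\frac{B-3A\beta}6t^3\Big)+o(t^3).
\]
Expanding the logarithms yields the first two formulas, which extend to all $x$ by continuity. It also yields
\[
-\frac12\hat F'''[d,d,d]=\sum_i\lambda_iy_i^3+\frac32TA\Big(\beta+\sum_i\pi_i'y_i\Big)-\frac12TB.
\]
Bounding $B$ by \eqref{kernel} gives \eqref{third}. Finally, $\hat F''[d,d]=0$ implies $u=0$ and $y=0$, hence $\beta=0$ and $\dot w=0$. \qed
\end{proof}

\subsection{Equal weights}

For equal weights we bound \eqref{third} by the trace of the cube of a symmetric matrix.

\begin{lemma}\label{lem:equal}
Let $\nu=k\ge3$ be an integer and $\lambda=(1,\dots,1)$. Then $\hat F$ is a Lipschitz barrier with parameter $k$ on $\hat K$.
\end{lemma}

\begin{proof}
For $i\ne j$ put
\[
r_{ij}=\frac1k+\frac{k-1}{k}\cosh\Big(\log\frac{z_i}{z_j}\Big)\ge1,
\]
and let $N=k(k-1)T$. Then
\[
\sum_{j\ne i}r_{ij}=\frac{k-1}{2k}\Big(z_i\sum_j\frac1{z_j}+\frac1{z_i}\sum_jz_j\Big)=\frac N2c_i .
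\]
As $\sum_ic_i=2$, the sum of $r_{ij}$ over all ordered pairs is $N$.

We claim that for distinct indices $i,j,l$
\begin{equation}\label{triangle}
r_{ij}+r_{jl}+r_{li}\le3\sqrt{r_{ij}r_{jl}r_{li}}.
\end{equation}
Order the three numbers as $1\le r_1\le r_2\le r_3$. From $\cosh(s+t)\le2\cosh s\cosh t$ and $\frac{k-1}k\ge\frac12$ we get $r_3\le4r_1r_2$. The difference $3\sqrt{r_1r_2r_3}-r_1-r_2-r_3$ is concave in $r_3$, so it suffices to check $r_3=r_2$ and $r_3=4r_1r_2$. There the claim reads $r_1+2r_2\le3r_2\sqrt{r_1}$ and $r_1+r_2\le2r_1r_2$, and both inequalities hold.

Let $E$ be the symmetric matrix with zero diagonal and $E_{ij}=\sqrt{r_{ij}/N}$. Then $(E^2)_{ii}=c_i/2$ and $\tr E^2=1$. Summing \eqref{triangle} over ordered triples gives
\[
\tr E^3\ge N^{-3/2}(k-2)N=\frac{\gamma}{\sqrt{kT}}.
\]
For $Y=\diag(y)+\eta E$ we have
\[
\tr Y^2=\sum_iy_i^2+\eta^2,\qquad \tr Y^3=\sum_iy_i^3+\frac32\eta^2\sum_ic_iy_i+\eta^3\tr E^3 .
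\]
Lemma~\ref{lem:derivatives} now yields
\[
-\tfrac12\hat F'''[d,d,d]\le\tr Y^3\le(\tr Y^2)^{3/2}=(\hat F''[d,d])^{3/2}.
\]
Replacing $d$ by $-d$ completes the proof. \qed
\end{proof}

\subsection{Two weights}

The second lift adds one dimension and is available for real parameters.

\begin{lemma}\label{lem:two}
Let $\nu>2$, $m=\nu-1$ and $\lambda=(1,m)$. Then $\hat F$ is a Lipschitz barrier with parameter $\nu$ on $\hat K$.
\end{lemma}

\begin{proof}
We verify \eqref{kernel} for $\hat F$. With $r=z_1/z_2$ we have
\[
\pi_1=\frac r{r+m},\qquad \pi_1'=\frac1{1+mr},\qquad T=\frac{(r+m)(1+mr)}{\nu^2r}.
\]
It follows that $1-c_1=c_2-1=\frac{m-1}{\nu T}$. If $\hat F'[d]=0$, then $(y_1,y_2)=\frac{\xi}{\sqrt{m\nu}}(m,-1)$ for some $\xi$, and $\hat F''[d,d]=\xi^2+\eta^2$. The right-hand side of \eqref{third} equals $\frac\gamma{\sqrt\nu}\Theta$, where
\[
\Theta=\xi^3+\tfrac32(1-\theta^2)\xi\eta^2+\theta\eta^3,\qquad \theta=T^{-1/2}\in(0,1].
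\]
We have to show $\Theta\le1$ for $\xi^2+\eta^2=1$, $\eta\ge0$.

If $\eta\ge3\xi$, then $\Theta$ is non-decreasing in $\theta\in[0,1]$, so $\Theta\le\xi^3+\eta^3\le1$. Otherwise $\xi>1/\sqrt{10}$, and maximizing over all real $\theta$ gives
\[
\Theta\le\xi^3+\frac32\xi\eta^2+\frac{\eta^4}{6\xi}=1-\frac{(1-\xi)^2(2\xi^2+4\xi-1)}{6\xi}\le1 .
\]
This proves the lemma. \qed
\end{proof}

\section{Uniqueness of the optimal barrier}\label{sec:unique}

We now show that the boundary of $\hat K$ determines $F$. The main step is stated for sequences, which will be needed in Section~\ref{sec:minimal}. We keep the notation $F,g,\nu$ and $m=\nu-1$.

\begin{lemma}\label{lem:rigid}
Let $\Phi_M$, $M\ge1$, be differentiable functions of degree $\nu$ on $K^o$, and let $\delta_M\to0$. Suppose that
\[
-\Phi_M'(a+b)[a]\ge1-\delta_M\qquad\text{for all }a,b\in K^o\text{ with }g(b)=m\,g(a).
\]
Then $\Phi_M'(x)\to F'(x)$ for every $x\in K^o$.
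\end{lemma}

\begin{proof}
Both derivatives take the value $-\nu$ on $x$. So fix $u\in\ker F'(x)=\ker g'(x)$. The $C^2$ function
\[
(\alpha,t)\mapsto g((1-\alpha)x-tu)-m\,g(\alpha x+tu)
\]
vanishes at $(1/\nu,0)$, with partial derivatives $-\nu g(x)$ and $0$. By the implicit function theorem it vanishes along a curve $\alpha(t)=1/\nu+O(t^2)$. The hypothesis for $a=\alpha(t)x+tu$, $b=x-a$ reads
\[
\nu\alpha(t)-t\,\Phi_M'(x)[u]\ge1-\delta_M .
\]
Using both signs of $t$, we get $|\Phi_M'(x)[u]|\le\delta_M/t+Ct$ for all small $t>0$, with $C$ independent of $M$. Let $M\to\infty$ and then $t\to0$. \qed
\end{proof}

\begin{theorem}\label{thm:universal}
Let $k\ge3$ be an integer, and let $F$ be a Lipschitz barrier with parameter $k$ on an $n$-dimensional cone $K$. Define $\hat K,\hat F$ by \eqref{lift} with $k$ unit weights, so that $\dim\hat K=n+k-1$ and $\hat F(\cdot,0)=F$. Then
\[
\nu_{rel}(\hat K)=\nu_{opt}(\hat K)=k .
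\]
Up to an additive constant, $\hat F$ is the only $S_k$-feasible function of degree $k$ on $\hat K$. In particular, it is the only Lipschitz barrier with parameter $k$, and the only optimal solution of the convex relaxation.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:equal} and~\ref{lem:smooth} give $\nu_{rel}\le\nu_{opt}\le k$. Let $H$ be $S_\mu$-feasible of degree $\mu$ on $\hat K$.

For $x\in K^o$, the subspace $\{(\alpha x,w)\mid\alpha\in\mathbb R,\ w\in W\}$ has linear coordinates $z_i=\alpha g(x)-w_i$. It meets $\hat K$ in the orthant $z\ge0$, and $\hat K^o$ in the set $z>0$. Applying \eqref{slab} to the chord $z_ie_i$, $z-z_ie_i$, and using homogeneity, we get
\begin{equation}\label{fibre}
-z_i\frac{\partial H}{\partial z_i}\ge1,\qquad -\sum_{i=1}^kz_i\frac{\partial H}{\partial z_i}=\mu .
\end{equation}
Hence $\mu\ge k$, which proves the first claim.

Let $\mu=k$. Then all inequalities in \eqref{fibre} are equalities, and $H-\hat F$ does not depend on $w$. In particular, the derivative of $H$ at $(x,0)$ vanishes on $W$, since that of $\hat F$ does.

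Take $a,b\in K^o$ with $g(b)=(k-1)g(a)$, and let $v=(1-k,1,\dots,1)\in W$. The points $(a,g(a)v)$ and $(b,-g(a)v)$ lie on $\partial\hat K$, and their sum $(a+b,0)$ is interior. By \eqref{slab} the function $\Phi=H(\cdot,0)$ satisfies $-\Phi'(a+b)[a]\ge1$. Lemma~\ref{lem:rigid} for the constant sequence gives $\Phi'=F'$. Hence $H-\hat F$ is constant. \qed
\end{proof}

A barrier remains one when multiplied by a constant $\ge1$. So every barrier, whatever its parameter, is proportional to a restriction of a unique optimal barrier.

\section{Cones without an optimal $C^3$ barrier}\label{sec:nonexistence}

In this section we apply Theorem~\ref{thm:universal} to non-smooth barriers on 2-dimensional cones.

\begin{theorem}\label{thm:nonexistence}
Let $3\le k<n$ be integers.
\begin{enumerate}
\item There is a semialgebraic cone of dimension $n$ with $\nu_{opt}=k$ which has no $C^3$ barrier with parameter $k$. For $k=3$, $n=4$ the cone $K_*$ in \eqref{Kstar} is an example.
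\item There is a cone of dimension $n$ with $\nu_{opt}=k$ whose optimal Lipschitz barrier is unique up to an additive constant and is $C^3$ on no non-empty open set.
\end{enumerate}
\end{theorem}

\begin{proof}
On the cone $2|y|\le s$ consider
\[
F(s,y)=-\log(s^3-3sy^2-2|y|^3).
\]
This function has a locally Lipschitz Hessian and is not $C^3$ at $y=0$. For $\pm y\ge0$ it equals $-2\log(s\pm y)-\log(s\mp2y)$. It is hence a Lipschitz barrier with parameter 3.

Multiply $F$ by $k/3$, apply Lemma~\ref{lem:two} exactly $n-k-1$ times, and then apply Theorem~\ref{thm:universal}. The resulting cone has dimension $n$. It is semialgebraic, because all weights are integers, and it equals $K_*$ for $k=3$, $n=4$. Every Lipschitz barrier with parameter $k$ on it restricts to $\frac k3F$ plus a constant, and so is not $C^3$.

For the second part, choose a measurable set $U\subset[-1,1]$ such that both $U$ and its complement have positive measure in every subinterval. Let $\psi$ be a threefold primitive of the indicator function of $U$, and put
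\[
f(t)=-\tfrac12\log(1-t^2)+\epsilon\psi(t).
\]
Then $J_f=(0,1,0)+O(\epsilon)$ uniformly almost everywhere, and $(0,1,0)$ is an interior point of $P_3$. For small $\epsilon>0$ the function $f$ hence defines a Lipschitz barrier with parameter 3 on the cone over $[-1,1]$. It is $C^3$ on no open set.

This property passes to any lift \eqref{lift}. Indeed, for fixed $w$ the value $\hat F$ is a smooth function of $g(x)$ with non-zero derivative, so $g$ is $C^3$ near $x$ if $\hat F$ is $C^3$ near $(x,w)$. Now lift as in the first part. \qed
\end{proof}

The condition $k<n$ is necessary, since the value $\nu_{opt}=n$ is attained by the canonical barrier. On $K_*$ we can also quantify how smooth barriers degenerate as they approach the optimum.

\begin{corollary}
For all sufficiently small $\epsilon>0$, every $C^4$ barrier $H$ on $K_*$ with parameter $3+\epsilon$ satisfies $\max|\partial_y^4H|\ge\frac16\epsilon^{-1/3}$. Here the maximum is over the fixed compact subset of $K_*^o$ given by $s=1$, $|y|\le\frac14$, $w\in\{0,\bar w\}$, with $\bar w=(\frac12,-\frac12,0)$.
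\end{corollary}

\begin{proof}
Let $D(y)=H(1,y,\bar w)-H(1,y,0)$, and let $D_0$ be the same difference for $\hat F$. With $g^3=1-3y^2-2|y|^3$ we have
\[
D_0(y)=-\log\Big(1-\frac1{4g^2}\Big)=\log\frac43+\frac23y^2+\frac49|y|^3+O(y^4).
\]
By \eqref{fibre} we have $1\le-z_i\,\partial H/\partial z_i\le1+\epsilon$. Since $g>0.9$, integration gives
\[
|D-D_0|\le\epsilon\log\frac{2g+1}{2g-1}\le2\epsilon .
\]
The fourth central difference of $D_0$ at $0$ with step $\tau$ is $\frac{32}9\tau^3+O(\tau^4)$. That of $D$ differs from it by at most $32\epsilon$. For $\tau^3=18\epsilon$ and small $\epsilon$ it is therefore at least $\tau^3$. Hence $\max|D^{(4)}|\ge1/\tau$, and $\max|\partial_y^4H|\ge\frac1{2\tau}\ge\frac16\epsilon^{-1/3}$. \qed
\end{proof}

\section{Minimality of the convex relaxation}\label{sec:minimal}

In this section we show that no part of $\conv P_\nu$ can be cut off. We first check that smooth barriers reach a dense subset of $P_\nu$. The proof uses sums of two logarithms, like the comparison functions in \cite{H22}.

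\begin{lemma}\label{lem:jets}
Let $\nu>2$, and let $K$ be the cone over $[-1,1]$. The triples $J_f(0)$ of the $C^\infty$ barriers with parameter $\nu$ on $K$ are dense in $P_\nu$.
\end{lemma}

\begin{proof}
In the coordinates $p$, $\sigma$, $(q-6hp+4p^3)/\sigma^3$ the body $P_\nu$ is the product of a quadrilateral and an interval. Hence the points satisfying all its inequalities strictly are dense. Such a point satisfies them strictly also for some $\mu\in(2,\nu)$.

Let $f$ be a cubic polynomial such that $J_f(0)$ is this point. Choose $\tau>0$ so small that $J_f\in P_\mu$ on $[-\tau,\tau]$. Put
\[
p_0=f'(\tau),\quad \sigma_0^2=f''(\tau)-p_0^2,\quad \rho=\frac1{1-\tau}-p_0,\quad \omega=\frac{\sigma_0^2}{\sigma_0^2+\rho^2}.
\]
The ratio $\rho/\sigma_0$ equals $(1-p)/\sigma$ at $J_f(\tau)$. Thus $\rho>0$ and $\frac1\mu\le\omega\le1-\frac1\mu$. Redefine $f$ on $[\tau,1)$ as
\[
f(\tau)-\omega\log\big(1-(p_0+\rho)(t-\tau)\big)-(1-\omega)\log\big(1-(p_0-\sigma_0^2/\rho)(t-\tau)\big).
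\]
The first two derivatives match at $\tau$. The argument of the first logarithm vanishes at $t=1$, and that of the second is positive on $[\tau,1]$. In $\mu f$ both logarithms have weight at least 1.

Proceed symmetrically on $(-1,-\tau]$. This gives a Lipschitz barrier with parameter $\mu$. Lemma~\ref{lem:smooth} turns it into a $C^\infty$ barrier with parameter $\nu$ without changing $f$ near $0$. \qed
\end{proof}

For non-integer $\nu$ there is no orthant of dimension $\nu$. We replace it by many successive lifts with two weights.

\begin{theorem}\label{thm:minimal}
Let $\nu>2$ be real, and let $Q\subset S_\nu$ be closed and convex. Suppose that every cone having a $C^\infty$ barrier with parameter $\nu$ carries a $Q$-feasible function. Then $Q\supset\conv P_\nu$. If $\nu$ is an integer, it suffices to assume this for cones of dimension $\nu+1$.
\end{theorem}

\begin{proof}
Let $K$, $F$ and $f$ be a cone, a $C^\infty$ barrier and its normalized restriction as in Lemma~\ref{lem:jets}. It suffices to show $J_f(0)\in Q$. For integer $\nu$ this follows from Theorem~\ref{thm:universal}, since $\hat F$ must itself be $Q$-feasible and chords of $K$ are chords of $\hat K$.

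In general, let $m=\nu-1$. In Lemma~\ref{lem:two} write $w=(-mt,t)$. The lift then replaces $g$ by
\[
G(g,t)=(g+mt)^{1/\nu}(g-t)^{m/\nu},\qquad -g/m\le t\le g .
\]
Apply it $M$ times, so that $g_0=g$ and $g_j=G(g_{j-1},t_j)$. We obtain a cone $K_M$ in the variables $(x,t_1,\dots,t_M)$, with the $C^\infty$ barrier $-\nu\log g_M$. By assumption $K_M$ carries a $Q$-feasible function $H_M$, which we scale to degree $\nu$. Put $\Phi_M=H_M(\cdot,0)$.

We first show that the derivatives of $H_M$ in the new variables are small on average. The function $G$ is 1-homogeneous with $G(1,t)=1+O(t^2)$. Hence there is $C>0$ such that $G(s,t)\ge s-Ct^2$ for $s\ge\frac12$, $|t|\le\frac1{4m}$. Fix $c\in(0,\frac1{4m}]$ with $Cc^2\le\frac12$. If $|t_j|=c\,g(x)/\sqrt M$ for all $j$, then induction gives $g_j\ge(1-\frac j{2M})g(x)$, and $(x,t)\in K_M$. By Lemma~\ref{lem:slab} the form $-H_M'(x,0)$ is nonnegative on these points. Taking all $t_j$ equal, with either sign, yields
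\begin{equation}\label{average}
\Big|\frac1M\sum_{j=1}^M\frac{\partial H_M}{\partial t_j}(x,0)\Big|\le\frac{\nu}{c\,g(x)\sqrt M}.
\end{equation}

Next let $a,b\in K^o$ with $g(b)=m\,g(a)$. Since $G(s,0)=s$, the points $(a,g(a)e_j)$ and $(b,-g(a)e_j)$ form a chord of $K_M$ for every $j$. By \eqref{slab},
\[
-\Phi_M'(a+b)[a]-g(a)\frac{\partial H_M}{\partial t_j}(a+b,0)\ge1 .
\]
Average over $j$, and use \eqref{average} and $g(a)\le g(a+b)$. This gives the hypothesis of Lemma~\ref{lem:rigid} with $\delta_M=\nu/(c\sqrt M)$. Hence $\Phi_M'\to F'$ pointwise.

Let $f_M$ be the restriction of $\Phi_M/\nu$ to $(-1,1)$. The derivatives $f_M'$ converge pointwise to $f'$. They are locally uniformly bounded, because $Q\subset S_\nu$. So they converge as distributions, together with their derivatives. The triple $J_f$ is affine in $f',f'',f'''$ with smooth coefficients. Thus for every smooth probability density $\varphi$ with compact support in $(-1,1)$,
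\[
\int\varphi J_{f_M}\,dt\ \longrightarrow\ \int\varphi J_f\,dt .
\]
The integrals on the left lie in the closed convex set $Q$, and hence so does the limit. Concentrating $\varphi$ at $0$ gives $J_f(0)\in Q$. \qed
\end{proof}

\begin{corollary}
Let $\nu>2$. If $Q$ satisfies the assumptions of Theorem~\ref{thm:minimal} and $Q\subset P_\mu$, then $\mu\ge\tilde\nu(\nu)$. For every convex set $Q\subset P_\nu$ there is a cone which has a $C^\infty$ barrier with parameter $\nu$, but no $Q$-feasible function.
\end{corollary}

\begin{proof}
The first claim follows from $\conv P_\nu\subset Q\subset P_\mu$. If the second failed, the first one applied to the closure of $Q$ would give $\nu\ge\tilde\nu(\nu)\ge(\nu+2)^2/8>\nu$. \qed
\end{proof}

The assumption $Q\subset S_\nu$ holds for every subset of $\conv P_\nu$, but it cannot be dropped from Theorem~\ref{thm:minimal}. To see this, average a barrier with $-\nu\log\ell$, where $\ell$ lies in the interior of the dual cone. The result is feasible for
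\[
Q=\tfrac12\conv P_\nu+\tfrac12\conv\{(r,r^2,2r^3)\mid|r|\le1\}.
\]
On this set $h\le\nu/2$, so it misses the point $(0,\nu-1,0)$ of $P_\nu$.

\section{Conclusion}

Every Lipschitz barrier with integer parameter $k\ge3$ occurs on a linear section of a cone as the restriction of its unique optimal barrier. Optimal $C^3$ barriers therefore need not exist from dimension 4 on. For every $\nu>2$, the body $\conv P_\nu$ is the smallest closed convex subset of $S_\nu$ that serves all cones, and $\tilde\nu(\nu)$ is the best parameter such a set can certify by inclusion in some $P_\mu$.

These results do not say that some cone has $\nu_{opt}=\tilde\nu(\nu_{rel})$. They also leave room for convex conditions that depend on the cone or use other variables. Whether every 3-dimensional cone has an optimal $C^3$ barrier remains open.

\end{document}
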